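# Frequent Ordered Tree Discovery without Dependence on the Pattern Size

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Markup documents, parse trees and other hierarchical data are naturally stored as labeled ordered trees, and a basic step in their analysis is to list the tree patterns that occur often. The standard method is the algorithm FREQT of Asai, Abe, Kawasoe, Arimura, Sakamoto and Arikawa [1]. After reading a data tree with $n$ nodes, it lists all frequent patterns without duplicates in time

$$O(k^2bLN).$$

Here $k$ is the largest size of a frequent pattern, $b$ is the largest number of children of a data node, $L$ is the number of labels, and $N$ is the total number of rightmost occurrences of the frequent patterns. A dependence on $k$ is built into the method, since a pattern may grow at any node of its rightmost branch.

In this paper, we remove both $k$ and $b$. We give a deterministic word RAM algorithm, LINKT, that solves the same problem in time and space

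$$O(n+LS),$$

where $S\le N$ is the total number of root occurrences of the frequent patterns. Each pattern is reported as a constant-size record that refers to earlier patterns, together with its root occurrences. For a fixed alphabet, the time is therefore linear in the size of the input plus this output, which is optimal. The algorithm tests at most $21L$ candidates per frequent pattern, where rightmost expansion tests up to $kL$.

The main idea is to link every frequent pattern to a pattern with one leaf fewer, so that no pattern receives more than $20L$ links. We compute such links in constant amortized time. They determine the candidates, and they let us update each occurrence with one table lookup.

We also ask which bounds $O(n^c+k^xb^yL^zN)$, with constants $c\ge1$ and $x,y,z\ge0$, are possible. Every bound with $z+\min\{x,y\}\ge1$ is attained. A deterministic algorithm attaining any other one would decide satisfiability of CNF formulas of unrestricted width exponentially faster than exhaustive search.

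### 1.1 Related Works

Rightmost expansion is due to Asai *et al.* [1] and, independently, to Zaki [19]. The survey [8] covers many of its descendants. AMIOT [10] and OInduced [7] refine candidate generation and counting for the patterns studied here.

Combining FREQT with the occurrence delivery technique of Uno *et al.* [18] routinely gives time $O(n+kbN)$, as recalled in Section 3.3. This is the best earlier bound in these parameters that we know of, and we know of none that is free of $k$. Our bound improves on it by a factor of at least $kb/L$, apart from the time to read the input. The earlier bound can still be smaller when $L>kb$. Listing only maximal or closed trees is a different problem, with hardness results of its own [12].

Luczak and Winkler [14] showed that uniform random binary trees can be grown at their leaves. Caraceni and Stauffer found explicit probabilities for this process (see [4, Theorem 2.4]), and Caraceni *et al.* [3] study a corresponding erasure procedure. Our Lemma 2 is this known rule run backwards. What we add is a deterministic integral version, computed on the frequent patterns alone in constant amortized time, and its use for updating occurrences.

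We also use several standard tools: rounding by Euler partitions [9], multiset discrimination [2], greedy matching of ordered trees [11], and pointers between nested lists as in fractional cascading [5]. Compact occurrence lists for a different matching relation appear in [6]. Our reduction splits the variables into blocks as in [17] and uses the polynomial designs of [15].

### 1.2 Organization

Section 2 fixes the notation and the problem. Section 3 describes and analyzes LINKT. Section 4 gives the reduction from satisfiability, and Section 5 concludes.

## 2 Preliminaries

The notions of matching and frequency are those of [1].

### 2.1 Labeled Ordered Trees

A *pattern* is a rooted ordered tree with labels in $\{1,\dots,L\}$. Its size $|T|$ is its number of nodes, and its *shape* is the tree without the labels. We identify a label with the one-node pattern that carries it. The cardinality of a set or list $A$ is $\#A$.

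Let $P\oplus C$ be the pattern obtained by attaching $C$ as the last subtree of the root of $P$. Every pattern of size at least two has a unique representation $P\oplus C$, and we call $|P|$ its *split*. Recursively, $T$ is a unique expression in $\oplus$ with $|T|$ one-node *atoms*.

A *cherry* of $T$ is a position $v$ in this expression that holds a subexpression $\ell\oplus\ell'$ of two atoms. The *trimming* $T-v$ replaces this subexpression by $\ell$. In the tree, this deletes a leaf that is a first child. We use three facts.

- **(T1)** If $|P\oplus C|\ge3$, the cherries of $P\oplus C$ are those of $P$ and those of $C$.
- **(T2)** For a shape $U$, there are exactly $|U|$ pairs $(T,v)$ of a shape and a cherry with $T-v=U$, one for each atom of $U$.
- **(T3)** If $T$ has $q$ cherries, trimming the subsets of them gives $2^q$ distinct patterns, since the resulting expressions have distinct sets of positions.

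### 2.2 Matching of Trees

A *matching* of $T$ into the data tree $D$ is an injection that preserves labels, the parent relation and the left-to-right order of siblings. Let $Occ(T)$ be the set of images of the root of $T$ under all matchings. Let $RMO(T)$ be the set of images of its rightmost leaf. Given $0<\sigma\le1$, put $n=|D|$ and $\theta=\lceil\sigma n\rceil$. The pattern $T$ is *frequent* if $\#Occ(T)\ge\theta$.

**Lemma 1.** *If $U$ is a trimming of $T$, then $Occ(T)\subseteq Occ(U)$. If $P\oplus C$ is frequent, then so are $P$ and $C$.*

**Proof.** Restricting matchings gives the first claim and $Occ(P\oplus C)\subseteq Occ(P)$. Each node of $Occ(P\oplus C)$ has a child in $Occ(C)$, and distinct nodes have distinct children. □

### 2.3 Problem Statement

> **Frequent Pattern Discovery Problem.** Given $D$ and $\sigma$, list every frequent pattern exactly once.

Let $\mathcal F$ be the set of frequent patterns and $\mathcal F_m$ the set of those of size $m$. Put

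$$S=\sum_{T\in\mathcal F}\#Occ(T),\qquad N=\sum_{T\in\mathcal F}\#RMO(T).$$

The image of the rightmost leaf determines that of the root, so $\#\mathcal F\le S\le N$. We assume that every label occurs in $D$.

A pattern may be reported by a numbered *record*. This holds either a label, or the record numbers of $P$ and $C$, or the number of an earlier record and a description of one added leaf. Writing all patterns out in full takes additional time proportional to their total size. We use a word RAM with the usual arithmetic and shifts on words of $\Theta(\log(n+S))$ bits.

We often *group* strings of equal length, that is, partition them into classes of equal strings. If $f$ records exist and the symbols are integers of magnitude $O(n+f)$, this takes time linear in the total length [2]. One refines the classes position by position with a reusable array of buckets, emptying only the buckets that were touched. Enlarging the array by doubling costs $O(n+\#\mathcal F)$ over the whole run.

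## 3 Mining Algorithms

Fig. 1 shows LINKT, which proceeds level by level. For each frequent $T$ with $|T|\ge2$, it chooses one trimming $link(T)$, which is frequent by Lemma 1. Section 3.1 explains this choice. Section 3.2 defines the lists and tables.

> **Algorithm LINKT**
>
> 1. Delete the data nodes with infrequent labels. Create $\mathcal F_1$ with its lists and tables. Set $m:=2$.
> 2. While $\mathcal F_{m-1}\neq\emptyset$:
>    - (a) For each $U\in\mathcal F_{m-1}$, form the candidates $U\oplus\ell$ for all $\ell\in\mathcal F_1$. If $U=P\oplus C'$, also form $P\oplus C$ for all frequent $C$ with $link(C)=C'$.
>    - (b) Compute the occurrence list of each candidate from that of $U$. The candidates with at least $\theta$ occurrences form $\mathcal F_m$.
>    - (c) Compute the links of $\mathcal F_m$. Register each $T\in\mathcal F_m$ at the record of $link(T)$, and build its table. Increase $m$ by one.
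> 3. Return the records and their occurrence lists.

**Figure 1.** *Discovering frequent patterns by following links*

### 3.1 Enumeration with Bounded Branching

We first spread each shape fractionally over its trimmings, and then round. This gives a balanced choice of trimmings at a cost proportional to the pattern size. Finally, we show that this cost has to be paid for only a few patterns.

**Fractional trimming.** For positive integers $x,y$ with $s=x+y\ge3$, put

$$p(x,y)=\frac{x(x-1)(x+3y-2)}{s(s-1)(s-2)}.$$

Expanding gives $p(x,y)+p(y,x)=1$, and clearly $p(1,y)=0$. Place weight one on a shape $T$ of size at least two. A subexpression $P\oplus C$ that is not a cherry passes the fraction $p(|P|,|C|)$ of its weight to $P$ and the rest to $C$. Atoms receive nothing. Hence the weights $\omega(T,v)$ that reach the cherries $v$ sum to one.

**Lemma 2** (cf. [4, 14]). *For every shape $U$ of size $s$,*

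$$\sum_{(T,v):\,T-v=U}\omega(T,v)=\frac{4s-2}{s+1}<4.$$

**Proof.** For $s=1$ the sum is one. Let $U=P\oplus C$ with $|P|=x$ and $|C|=y$. The atom that is expanded into a cherry lies in $P$ or in $C$. By induction, the sum is

$$p(x+1,y)\frac{4x-2}{x+1}+p(y+1,x)\frac{4y-2}{y+1}
=\frac{2\,[\,x(2x-1)(x+3y-1)+y(2y-1)(y+3x-1)\,]}{(s+1)s(s-1)}.$$

The bracket equals $2s^3-3s^2+s=s(s-1)(2s-1)$. □

**Rounding.** The next two lemmas turn these weights into a single choice for each pattern.

**Lemma 3.** *Let $K$ be a power of two. Consider a bipartite graph with $e$ edges and positive integer edge weights, in which the total weight is $K$ at each left vertex and at most $5K$ at each right vertex. In time $O(e+\sqrt K)$, we can select one edge at each left vertex so that each right vertex meets at most ten selected edges.*

**Proof.** Round each weight up to a power of two. This takes constant time per edge with a table of logarithms of size $O(\sqrt K)$, applied to the two halves of the binary representation. Left totals are now at least $K$, and right totals are at most $10K$.

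For $w=1,2,4,\dots,K/2$, we eliminate the edges of weight $w$. At the start of round $w$, all weights are powers of two between $w$ and $K$. If a left vertex has an odd number of edges of weight $w$, delete one of them. Its total was an odd multiple of $w$, while $K$ is an even multiple, so the total stays at least $K$.

Now pair up the edges of weight $w$ at each left vertex. Do the same at each right vertex, leaving at most one edge unpaired there. The two pairings are matchings on the set of these edges, so their union consists of paths and even cycles. Color the edges red and blue so that partners differ. Double the weights of the red edges and delete the blue ones. Left totals do not change, and each right total grows by at most $w$.

At the end, all weights equal $K$. Each left vertex still has an edge, and each right total is less than $11K$. Select any remaining edge at each left vertex. A round takes time linear in the number of edges it handles and deletes at least half of them. So all rounds together take $O(e+\log K)$ time. □

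**Lemma 4.** *Let $H$ be a list of frequent patterns of the same size $j\ge2$, and suppose that all frequent patterns of size at most $j$ have records. In time $O(j\cdot\#H)$, we can choose and write out a trimming $trim(T)$ for each $T$ in $H$, so that equal patterns get equal results and at most $10L$ distinct patterns get any one result.*

**Proof.** Write out the shapes and group them. The distinct shapes are the left vertices of a graph. Each cherry $v$ of such a shape $T$ gives an edge to the right vertex $T-v$.

*Identifying the right vertices.* Encode a shape in prefix notation, with $1$ for $\oplus$ and $0$ for an atom. Trimming replaces one substring $100$ by $0$. Let $f\ge2$ be the current number of records, and pack the codes into blocks of $\beta=\lceil\log_2f\rceil$ bits.

If $T$ has $q$ cherries, then $q\le j$. Also $2^q\le f$ by (T3) and Lemma 1, so $q\le\beta$. Each trimmed code is obtained from the packed code of $T$ by shifts in $O(1+j/\beta)$ time. All $q$ of them thus take $O(q+qj/\beta)=O(j)$ time. The blocks are integers below $2f$, so we can group the trimmed codes within the same bound per shape.

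*Weights.* Let $K$ be the power of two with $j^2\le K<2j^2$. Pass $K$ tokens down the expression of $T$. A subexpression $P\oplus C$ that is not a cherry and holds $w$ tokens gives $\lfloor w\,p(|P|,|C|)\rfloor$ of them to $P$ and the rest to $C$. This takes $O(j)$ time, and all tokens end at cherries.

Each step adds an error of at most one, so $v$ receives at most $K\omega(T,v)+j$ tokens. Use the token counts as edge weights, omitting the edges of weight zero. By Lemma 2 and (T2), each right total is at most $4K+j^2\le5K$.

Lemma 3 now selects one cherry for each shape, and we trim every pattern of that shape there. A given result comes from at most ten shapes. For each of these shapes, the original pattern is determined by the result and the label of the deleted leaf. □

**Links.** Most patterns can inherit their link from one of their two parts. We apply Lemma 4 only where inheritance switches from one part to the other, and we place the switch where there are few patterns.

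**Lemma 5.** *The links can be chosen so that every pattern is the link of at most $20L$ patterns. Given the records of size at most $m$ and the links of earlier stages, the links of $\mathcal F_m$ are computed, as record numbers, in time $O(\#\mathcal F_m+\#\mathcal F_{m-1})$.*

**Proof.** For $m=2$, put $link(\ell\oplus\ell')=\ell$. Let $m\ge3$ and $E=2\,\#\mathcal F_m+\#\mathcal F_{m-1}$.

For $1\le\tau\le m-2$, let $e_\tau$ count the members of $\mathcal F_m$ with split $\tau$ or $\tau+1$, together with the members of $\mathcal F_{m-1}$ with split $\tau$. Then $\sum_\tau e_\tau\le E$. In time $O(E)$, find the $\tau\le\min\{m-2,E+1\}$ that minimizes $e_\tau$. Either the whole range was inspected or $e_\tau=0$. In both cases $e_\tau\le E/(m-2)$, and so

$$m\,e_\tau\le3E.\tag{1}$$

Apply Lemma 4 to the parts $P$ of the patterns $P\oplus C\in\mathcal F_m$ with split $\tau+1$. Apply it separately to the parts $C$ of those with split $\tau$. All these parts are frequent and have size at least two. Define

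$$link(P\oplus C)=\begin{cases}
link(P)\oplus C&\text{if }|P|>\tau+1,\\
trim(P)\oplus C&\text{if }|P|=\tau+1,\\
P\oplus trim(C)&\text{if }|P|=\tau,\\
P\oplus link(C)&\text{if }|P|<\tau.
\end{cases}$$

The links on the right belong to earlier stages. By (T1), the result is a trimming of $P\oplus C$.

We count the patterns linked to a given $U=P'\oplus C'\in\mathcal F_{m-1}$.

- If $|P'|>\tau$, only the first case can produce $U$. Then $C=C'$ and $link(P)=P'$, which leaves at most $20L$ possibilities by induction.
- If $|P'|<\tau$, only the last case can produce $U$, and the same argument applies to $C'$.
- If $|P'|=\tau$, only the two middle cases can produce $U$. Each contributes at most $10L$ patterns.

It remains to find the records of the results. In the first and last cases, the result is given by a pair of record numbers. We group these pairs with the pairs stored in $\mathcal F_{m-1}$ in time $O(E)$. In the middle cases, we write out the results and the members of $\mathcal F_{m-1}$ with split $\tau$, and group them. This step and the two calls of Lemma 4 take $O(m\,e_\tau)$ time, which is $O(E)$ by (1). □

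### 3.2 Updating Occurrence Lists

Deleting the nodes with infrequent labels leaves a forest with $n'\le S$ nodes. We keep the threshold $\theta$, so the frequent patterns and their occurrences do not change. Number the remaining nodes $1,\dots,n'$ in the breadth-first order of $D$. The children of any node are then consecutive and increase from left to right.

Let $succ_C(x)$ be the least element of $Occ(C)$ that is at least $x$, or $\infty$ if there is none. For $|T|\ge2$ and $r\in Occ(T)$, let $last(T,r)$ be the least image of the last child of the root of $T$, over all matchings that send the root to $r$. Put $start(T,r)=last(T,r)+1$. For $|T|=1$, let $start(T,r)$ be the first child of $r$, or $n'+1$ if $r$ is a leaf.

**Lemma 6.** *A node $r$ lies in $Occ(P\oplus C)$ iff $r\in Occ(P)$ and $succ_C(start(P,r))$ is a child of $r$. In that case, this child is $last(P\oplus C,r)$.*

**Proof.** A matching of $P\oplus C$ at $r$ consists of a matching of $P$ at $r$ and a matching of $C$ at a child of $r$ to the right of all children used by $P$. Any two such matchings have disjoint images, so they can be combined. Hence, for $r\in Occ(P)$, the possible images of the root of $C$ are exactly the children of $r$ that lie in $Occ(C)$ and are at least $start(P,r)$. The claim follows because the children of $r$ are consecutive. □

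**Lists and tables.** The *list* of $T$ is $Occ(T)$, stored as a sorted array. If $T=P\oplus C$, the entry for $r$ also holds the position of $last(T,r)$ in the list of $C$.

The *table* of a frequent label $\ell$ gives the position of $succ_\ell(x)$ in the list of $\ell$ for each $x\le n'+1$. The table of a larger frequent pattern $C$ has one entry for each element $x$ of the list of $link(C)$. That entry gives the position of $succ_C(x)$ in the list of $C$. Since $Occ(C)\subseteq Occ(link(C))$, one merge builds this table in time $O(\#Occ(link(C)))$.

**Lemma 7.** *The list of a candidate formed from $U$ in Step 2(a) can be computed in time $O(\#Occ(U))$.*

**Proof.** Every occurrence of the candidate lies in $Occ(U)$, so we scan the entries $r$ of the list of $U$ in order. For a candidate $U\oplus\ell$, we apply Lemma 6 with the table of $\ell$.

Now let $U=P\oplus C'$, and let the candidate be $P\oplus C$ with $link(C)=C'$. From $Occ(C)\subseteq Occ(C')$ and Lemma 6, we get

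$$succ_C(start(P,r))=succ_C\bigl(succ_{C'}(start(P,r))\bigr)=succ_C(last(U,r)).$$

The entry for $r$ holds the position of $last(U,r)$ in the list of $C'$. One lookup in the table of $C$ therefore gives the node above and its position. By Lemma 6, we keep $r$ iff that node is a child of $r$. □

### 3.3 Analysis of the Algorithm

**Theorem 8.** *For every data tree $D$ and every $0<\sigma\le1$, LINKT computes exactly one record for each frequent pattern, together with its root occurrences. It is deterministic, examines at most $L+21L\cdot\#\mathcal F$ candidates, and uses $O(n+LS)$ time and space on the word RAM. In particular, its time is $O(n+LN)$.*

**Proof.** We show by induction that stage $m$ produces each member of $\mathcal F_m$ exactly once. Let $T=P\oplus C\in\mathcal F_m$. If $|C|=1$, then $T$ can be formed only from $U=P$. Otherwise $C$ is frequent and smaller than $T$, so its link is already defined, and $T$ can be formed only from $U=P\oplus link(C)$. In both cases $U\in\mathcal F_{m-1}$ by Lemma 1, and $U$ forms $T$ exactly once.

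By Lemma 7, exactly the frequent candidates are kept. The same argument shows that no larger frequent pattern exists once a level is empty.

By Lemma 5, each $U$ forms at most $L+20L$ candidates. By Lemma 7, Steps 2(a) and 2(b) then cost $O(LS)$ in total. Step 1 costs $O(n+Ln')$, and the links cost $O(\#\mathcal F)$. The cost of the tables in Step 2(c) is proportional to

$$\sum_{T\in\mathcal F,\ |T|\ge2}\#Occ(link(T))\le20L\sum_{U\in\mathcal F}\#Occ(U)=20LS.$$

The space is bounded in the same way. □

For comparison, we recall the bound $O(n+kbN)$. For each frequent $T$, move up from all nodes of $RMO(T)$ together, one level at a time. At each of at most $k$ levels, scan the at most $b$ possible images of a new rightmost leaf for each occurrence, and distribute them into buckets by label. Marking removes duplicates and counts distinct roots. This yields all nonempty lists of rightmost expansions of $T$ in time $O(kb\cdot\#RMO(T))$.

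Running this method and LINKT in alternation, and returning the output of the first to finish, takes time

$$O(n+\min\{LS,\ kbN\}).\tag{2}$$

### 3.4 An Example

Let $\theta=1$. Let $D$ have root $1$ with children $2$ and $3$, and let $4$ be the child of $3$. Nodes $1,3$ have label $A$, and nodes $2,4$ have label $B$. Then $Occ(A\oplus B)=\{1,3\}$ and $Occ(A\oplus A)=\{1\}$, and both patterns are linked to $A$.

Take $U=A\oplus A$, for which $last(U,1)=3$. The table of $A\oplus B$ sends $3$ to $3$, which is a child of $1$, so $A\oplus(A\oplus B)$ is accepted. The table of $A\oplus A$ sends $3$ to $\infty$, so $A\oplus(A\oplus A)$ is rejected. Each test would still be one lookup if the last subtree were arbitrarily large.

## 4 A Conditional Lower Bound

We now relate improvements of (2) to satisfiability of CNF formulas of *unrestricted width*. The Exponential Time Hypothesis has recently been reported false ([16]; see [13]), and we assume neither it nor its strong form for bounded width. To our knowledge, no algorithm is known that decides general CNF formulas with $\nu$ variables and $\mu$ clauses in time $2^{(1-\delta)\nu}(\nu+\mu)^{O(1)}$ for a constant $\delta>0$.

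Fix integer constants $\rho\ge2$ and $t\ge2\rho^\rho+5$. Let $\Phi$ be a CNF formula with $\mu\ge1$ clauses and $\nu$ variables, padded so that $\rho t$ divides $\nu$. Divide the variables into $t$ blocks of size $h=\nu/t$. Put

$$R=2^h,\qquad Q=R^{1/\rho},\qquad d=\rho Q^2=O(R).$$

### 4.1 A Tree with Few Repeated Patterns

The *level* of a node is its distance from the root.

**Lemma 9.** *There is an explicit unlabeled tree $W$ with levels $0,\dots,d$, at most two children per node, at most $2R$ nodes per level and exactly $R$ nodes on level $d$, with the following property. Every tree that matches at two distinct nodes of the same level has at most $\rho^\rho$ leaves.*

**Proof.** Identify the field with $Q$ elements with $\{0,\dots,Q-1\}$. For a vector $u$ of length $j<\rho$ over this field, let $f_u$ be the polynomial with coefficient vector $u$.

For each such $u$ we build a *comb*. Its backbone is a path on the levels $jQ^2,\dots,(j+1)Q^2-1$, which make up *layer* $j$. For each field element $a$, a new path leaves the backbone node on level $jQ^2+aQ+f_u(a)$ and runs down to level $(j+1)Q^2$. If $j+1<\rho$, its last node is the first backbone node of the comb $ua$. Order the children arbitrarily. Starting from the empty vector, we obtain a tree $W$ with the stated counts.

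Suppose that $T$ matches at two distinct nodes of one level. The two images of any node of $T$ are then distinct and lie on the same level. Cut $T$ into connected pieces according to the layers. Each matching sends a piece into a single comb, say $u$ for the first matching and $u'$ for the second.

If a node of the piece has two children in $T$, its images are distinct backbone nodes on one level, so $u\ne u'$. Each such node gives a different solution $a$ of $f_u(a)=f_{u'}(a)$, and there are fewer than $\rho$ solutions. Hence the leaves of $T$ in the piece and the edges from the piece to the next layer together number at most $\rho$. There are $\rho$ layers, so $T$ has at most $\rho^\rho$ leaves. □

### 4.2 The Data Tree

For each block $i$ and each assignment $\alpha\in\{0,1\}^h$ to it, we introduce a label $(i,\alpha)$, called an *item*.

**Gadgets.** For $i<t$, obtain $X_i$ from $W$ by hanging a path of $d$ edges below each node on level $d$. Obtain $Y_i$ by placing a path of $d$ edges above $W$. Both trees have $R$ nodes on level $2d$. Attach the $R$ items of block $i$ as leaves, one below each of these nodes. Every other node gets a label that encodes exactly $i$ and its level.

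Only unbranched paths were added, so both gadgets keep the property in Lemma 9. They branch on disjoint sets of levels, so a pattern that occurs in both is a path.

**Templates.** Let $J$ be $1$ or $R$. The template $X$ has a *spine*, which is a path $s_0,\dots,s_J$ with new, distinct labels. Attach $X_1$ and $X_2$ to $s_0$, to the left of $s_1$. Attach $X_3,\dots,X_{t-1}$ to $s_J$. Finally, divide the items of block $t$ evenly among $s_1,\dots,s_J$, and attach them as leaves to the right of all other children. The template $Y$ is the same with $Y_i$ in place of $X_i$.

**Documents.** Put $g=(2^t-1)\mu$. The data tree has a root with a new label, whose subtrees are the following *documents*.

- There are $4h$ *types*. Of these, $2h$ are indexed by $(j,\varepsilon)\in\{1,\dots,h\}\times\{0,1\}$ and delete the items $(t,\alpha)$ with $\alpha_j=\varepsilon$. The others delete nothing. For each type, take $g$ copies of $X$ and $g$ copies of $Y$ with its deletions.
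- For each clause and each nonzero $w\in\{0,1\}^t$, take one copy of $X$. If $w_i=1$, keep exactly the items $(i,\alpha)$ for which $\alpha$ makes a literal of the clause true. If $w_i=0$, keep exactly the other items of block $i$. This gives $g$ clause documents.

Choose $\sigma$ so that $\theta=6hg+\mu$. Then

$$n=O(hgR^2),\qquad L=O(R),\qquad b=O(R/J+hg).\tag{3}$$

**Lemma 10.** *The formula $\Phi$ is satisfiable iff some frequent pattern contains $t$ items. If $\Phi$ is unsatisfiable, then $k=O(J+d)$ and $N=O(hgR^{t-1}d^4)$.*

**Proof.** A pattern that contains the label of the root of $D$ is infrequent. Call any other pattern *simple* if it has at most one root occurrence in each template. Patterns that contain an item or a spine label are simple, since these labels occur once per template.

A frequent simple pattern occurs in both templates. Otherwise it would have at most $4hg+g<\theta$ root occurrences. So its part in each gadget is empty or a path, and contains at most one item.

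A frequent simple pattern also contains at most one item of block $t$. Indeed, two such items survive together in at most $3h-1$ types, which allows at most $2g(3h-1)+g<\theta$ root occurrences.

Consequently, a frequent pattern with $t$ items is the union of the paths from $s_0$ to one item of each block. Such unions correspond to the assignments of $\Phi$, and they are the same in $X$ and $Y$. Each occurs in exactly $6hg$ typed documents. It also occurs in exactly one document of each satisfied clause, and in no document of any other clause. This proves the first claim.

Now suppose that $\Phi$ is unsatisfiable. There are $O(hg)$ documents, so it suffices to show that each contributes $O(R^{t-1}d^4)$ to $N$.

*Frequent patterns without a spine label.* Apart from the $R$ single items of block $t$, these lie within gadgets. They are paths if they are simple, and otherwise they have at most $\rho^\rho$ leaves by Lemma 9. So they have size $O(d)$. A gadget has $O(R^2)$ nodes, and a pattern is determined by the images of its root and leaves. There are therefore $O(R^{2\rho^\rho+2})$ such patterns. Each has $O(R^2)$ rightmost occurrences per document, which gives $O(R^{t-1})$ by the choice of $t$.

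*Frequent patterns with a spine label.* These have size $O(J+d)$. Fix the set $I$ of blocks from which the pattern has no item, and let $u=\#I\ge1$. There are $R^{t-u}$ choices for the items and $O(d^u)$ choices for the paths in the remaining gadgets. Three further factors, each $O(R)$, can arise.

1. The first spine node of the pattern is $s_0$, unless $\{1,2\}\subseteq I$.
2. Its last spine node is $s_J$, unless $\{3,4\}\subseteq I$.
3. Its rightmost leaf has at most one image per document, unless it is a gadget node other than an item. In that case it has at most $2R$ images. An item of block $t$ would be the rightmost leaf, so this case requires $t\in I$ and $u\ge2$.

Let $e\le3$ be the number of these three conditions on $I$ that hold. The values $e=1,2,3$ force $u\ge2,3,5$, respectively, so always $e\le u-1$. As $d=O(R)$, the contribution of $I$ is

$$O(R^{t-u+e}d^u)=O(R^{t-1}d^{e+1})=O(R^{t-1}d^4).$$

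The number of sets $I$ is constant. □

### 4.3 The Attainable Exponents

**Theorem 11.** *Let $c\ge1$ and $x,y,z\ge0$ be constants, and consider the time bound $O(n^c+k^xb^yL^zN)$ for the Frequent Pattern Discovery Problem.*

1. *If $z+\min\{x,y\}\ge1$, a deterministic algorithm attains this bound.*
2. *If $z+\min\{x,y\}<1$ and a deterministic algorithm attains this bound, then there is a $\delta>0$ such that satisfiability of CNF formulas of unrestricted width, with $\nu$ variables and $\mu$ clauses, is decidable in time $2^{(1-\delta)\nu}(\nu+\mu)^{O(1)}$.*

**Proof.** For the first claim, the case $z\ge1$ is Theorem 8. If $z<1$, use (2), $S\le N$ and

$$\min\{L,kb\}\le L^z(kb)^{1-z}\le k^xb^yL^z.$$

For the second claim, put $\eta=1-z-\min\{x,y\}$, so that $0<\eta\le1$. Choose $\rho$ with $2(x+4)/\rho\le\eta/2$, and then $t\ge\max\{2\rho^\rho+5,\,2c+1\}$. Take $J=1$ if $y\le x$, and $J=R$ otherwise.

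Suppose that $\Phi$ is unsatisfiable. By (3) and Lemma 10, $k^xb^yL^z$ is at most $d^xR^{1-\eta}$, up to a factor polynomial in $\nu+\mu$. So the algorithm stops within

$$\bigl(R^{2c}+R^{t-\eta}d^{x+4}\bigr)(\nu+\mu)^{O(1)}\le R^{t-\eta/2}(\nu+\mu)^{O(1)}$$

steps. This bound also covers the construction of $D$.

Given any $\Phi$, run the algorithm for that many steps. If it does not stop, $\Phi$ is satisfiable. If it stops, count the items of every reported pattern, which takes constant time per record, and apply Lemma 10. Since $R^t=2^\nu$, we may take $\delta=\eta/(2t)$. □

## 5 Conclusion

We reduced the time for listing frequent ordered tree patterns as records from $O(n+k^2bLN)$ to $O(n+LS)$, where $S\le N$. For a fixed alphabet, this is linear in the input and the reported occurrences. Unless satisfiability of general CNF formulas has an exponentially faster algorithm than exhaustive search, $LN$ and $kbN$ are exactly the minimal deterministic bounds of the form $k^xb^yL^zN$ with nonnegative exponents, even after polynomial preprocessing.

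LINKT keeps the lists of all frequent patterns, so its memory grows with the output. We leave open whether the same time can be reached in space polynomial in $n$. We have not evaluated the algorithm experimentally.
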